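# Rate of Convergence of the k-Nearest-Neighbor Rule for Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary classification, fast rates for the $k$-nearest-neighbor rule are usually derived from a margin condition together with a density condition, or with a modified Lipschitz condition that ties the regression function to the feature distribution. We replace the second assumption by a bound on the sign variation, a packing quantity that depends on the regression function alone. The minimax rate then holds for every feature distribution with the margin property, without any continuity, density or tail assumption. The bound on the sign variation is also necessary for this conclusion. Moreover, we strengthen the bound in expectation to an exponential inequality with the optimal confidence term. A local version of the new condition contains the modified Lipschitz condition as a special case.

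**Keywords:** $k$-nearest-neighbor rule, rate of convergence, margin condition, sign variation, exponential inequality

## 1. Introduction

Consider a random pair $(X,Y)$, where the feature vector $X$ has distribution $\mu$ on a Borel set $\mathcal X\subset\mathbb R^d$ and the label $Y$ is $+1$ or $-1$. Fix a Borel version $D:\mathcal X\to[-1,1]$ of the regression function
$$D(x)=\mathbb E\{Y\mid X=x\}.$$
Write $\operatorname{sign}t=1$ for $t>0$ and $\operatorname{sign}t=-1$ otherwise. The decision $\operatorname{sign}D$ has the smallest possible error probability, denoted by $L^*$.

Since $\mu$ may have atoms, distance ties have to be broken. Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$, and let the sample $\mathcal D_n$ consist of $n$ independent copies $(X_i,U_i,Y_i)$ of $(X,U,Y)$. For a query $\xi=(x,u)$, sort the sample by $\|X_i-x\|$, in case of equality by $|U_i-u|$, and finally by index. Let $D_{n,k}(\xi)$ be the average of the first $k$ labels. The $k$-nearest-neighbor ($k$-NN) rule and its error probability are
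$$g_{n,k}=\operatorname{sign}D_{n,k},\qquad L(g_{n,k})=\mathbb P\{g_{n,k}(X,U)\ne Y\mid\mathcal D_n\}.$$
The randomization has no effect if distance ties have probability zero. Let $\bar\mu$ be the distribution of $(X,U)$ and put $D(\xi)=D(x)$. By Theorem 2.2 in Devroye, Györfi and Lugosi (1996),
$$L(g_{n,k})-L^*=\int \mathbb I_{\{g_{n,k}(\xi)\ne\operatorname{sign}D(\xi)\}}|D(\xi)|\,\bar\mu(d\xi).\tag{1}$$

Fast rates are based on the following assumption, see Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007).

- The *weak margin condition* with exponent $\alpha>0$ holds if, for some $c^*$ and all $t>0$,
$$G(t):=\mu\{0<|D|\le t\}\le c^*t^\alpha .$$

Suppose in addition that $D$ is Lipschitz continuous and that $\mu$ has a density bounded away from zero on a regular support. For $\alpha\le d$ the minimax rate is then $n^{-(1+\alpha)/(d+2)}$ (Audibert and Tsybakov 2007). Kohler and Krzyżak (2007) obtained this rate for the $k$-NN rule up to a logarithmic factor, which Gadat, Klein and Marteau (2016) removed.

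One way to dispense with the lower bound on the density is to measure smoothness by probability mass. Let $S_{x,r}$ and $S^o_{x,r}$ be the closed and the open Euclidean ball with center $x$ and radius $r$.

- The *modified Lipschitz condition* holds if, for all $x$ and $z$,
$$|D(x)-D(z)|\le C^*\mu(S^o_{x,\|x-z\|})^{1/d}.$$
- The function $D$ is *$(\kappa,C^*)$-smooth* if, for all $r>0$ and all $x$ in the support of $\mu$,
$$\Big|D(x)-\frac1{\mu(S_{x,r})}\int_{S_{x,r}}D\,d\mu\Big|\le C^*\mu(S^o_{x,r})^{\kappa}.$$

The first condition implies the second with $\kappa=1/d$. Döring, Györfi and Walk (2018, Theorem 1) assume the modified Lipschitz condition, the weak margin condition with $\alpha\le1$ and the absence of ties. They prove that
$$\mathbb E\{L(g_{n,k})\}-L^*=O\big(k^{-(1+\alpha)/2}\big)+O\big((k/n)^{(1+\alpha)/d}\big).\tag{2}$$
Chaudhuri and Dasgupta (2014), who introduced conditions of this type, obtain the rate $n^{-\kappa(1+\alpha)/(2\kappa+1)}$ for $(\kappa,C^*)$-smooth functions on metric spaces. Györfi and Weiss (2021) extend (2) to metric spaces, several classes, all $\alpha>0$ and general moduli of continuity. Recent work keeps the same kind of assumption, see Györfi, Kroll and Walk (2026) and Györfi, Pestov, Walk and Weiss (2026).

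The modified Lipschitz condition forces $D$ to be nearly constant wherever $\mu$ is thin. Other analyses restrict the thin regions directly. Gadat, Klein and Marteau (2016), Cannings, Berrett and Samworth (2020) and Zhao and Lai (2021) use minimal mass and tail assumptions, in the last two papers together with second order smoothness. For partitioning rules, Csáji, Györfi, Tamás and Walk (2024) use a combined margin and density condition.

Less is known about the random variable $L(g_{n,k})$ itself. Devroye, Györfi, Krzyżak and Lugosi (1994) give exponential bounds that make no use of a margin. Chaudhuri and Dasgupta (2014) show that, with probability $1-\delta$, the rule differs from $\operatorname{sign}D$ on a set of measure at most $\delta+C(\log(1/\delta)/n)^{\kappa\alpha/(2\kappa+1)}$, where $k$ depends on $\delta$. For empirical error minimization, Kerkyacharian et al. (2014) bound the probability of an excess error above $t$ by a multiple of $\exp(-cnt^{(2+\alpha)/(1+\alpha)})$ for $t$ above a critical level, and they show that this exponent is optimal.

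In this paper we ask for which functions $D$ the rate resulting from (2) holds for *every* $\mu$ with the margin property. For $d\ge1+\alpha$, Theorems 1 and 5 give a necessary and sufficient condition. Theorem 1 contains (2) and, in $\mathbb R^d$, the rate of Chaudhuri and Dasgupta. It also shows that the $k$-NN rule attains the optimal exponential bound.

## 2. Rate of Convergence of the Error Probability under a Sign Variation Condition

Let $0<\varepsilon\le1$. We call $(x,z)\in\mathcal X^2$ an *$\varepsilon$-pair* if $|D(x)|>\varepsilon$ and one of the following holds:

1. $|D(z)|>\varepsilon$ and $D(x)D(z)<0$;
2. $D(z)=0$.

The *weight* of the pair is $\min\{|D(x)|,|D(z)|\}$ in the first case and $\varepsilon$ in the second. An *$\varepsilon$-system* is a finite sequence of $\varepsilon$-pairs $(x_i,z_i)$ such that
$$\|x_i-z_i\|\le\|x_i-x_j\|\qquad\text{for all }i\ne j.$$
Thus each center $x_i$ is at least as close to a change of sign as to any other center. The *sign variation* $V(\varepsilon)$ is the supremum of the total weights of all $\varepsilon$-systems, the empty system having weight zero. It resembles the variation over disjoint balls of Malý (1999), but it ignores all oscillations that preserve the sign.

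- The *sign variation condition* with exponent $\rho>0$ holds if, for some $C_0$ and all $0<\varepsilon\le1$,
$$V(\varepsilon)\le C_0\,\varepsilon^{1+\alpha-\rho}.\tag{3}$$

The distribution $\mu$ does not appear in (3). The exponent $\rho$ will play the role of $d$ in (2). For $\varepsilon\le\varepsilon'$, an $\varepsilon'$-system is also an $\varepsilon$-system, and it keeps at least the fraction $\varepsilon/\varepsilon'$ of its weight. Hence $V(\varepsilon)/\varepsilon$ is nonincreasing, and it suffices to check (3) for small $\varepsilon$.

Information about $\mu$ can be used when it is available. Call $x$ *$p$-unstable* if $D(x)\ne0$ and, for some $r>0$,
$$\mu(S^o_{x,r})\le p\qquad\text{and}\qquad\int_{S_{x,r}}\frac{D(z)}{D(x)}\,\mu(dz)<\frac12\mu(S_{x,r}).$$
This is a variant of the effective boundary of Chaudhuri and Dasgupta (2014). Define $V_p(\varepsilon)$ like $V(\varepsilon)$, but admit only systems whose centers are $p$-unstable. Then $V_p(\varepsilon)$ is nondecreasing in $p$.

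- The *local sign variation condition* with exponent $\rho>0$ holds if there are $c_0,C_0>0$ such that, for all $0<\varepsilon\le1$,
$$V_{c_0\varepsilon^\rho}(\varepsilon)\le C_0\,\varepsilon^{1+\alpha-\rho}.$$

Since $V_p\le V$, the local condition follows from (3). It also follows from $(\kappa,C^*)$-smoothness, with $\rho=1/\kappa$ and with $\mathcal X$ reduced to the support of $\mu$. Indeed, a $p$-unstable point then satisfies $|D(x)|<2C^*p^\kappa$, so that $V_p(\varepsilon)=0$ for $p=(\varepsilon/(2C^*))^{1/\kappa}$. In particular, the modified Lipschitz condition implies the local condition with $\rho=d$.

**Theorem 1** *Suppose that the weak margin condition holds with $\alpha>0$, and that the sign variation condition, or only its local version, holds with exponent $\rho$. Then there is a constant $C$, depending only on $d,\alpha,\rho,c^*,c_0,C_0$, such that for all $1\le k\le n$,*
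$$\mathbb E\{L(g_{n,k})\}-L^*\le C\left(k^{-\frac{1+\alpha}2}+\Big(\frac kn\Big)^{\frac{1+\alpha}\rho}\right).\tag{4}$$
*Moreover, for every $0<\delta<1$, with probability at least $1-\delta$,*
$$L(g_{n,k})-L^*\le C\left(k^{-\frac{1+\alpha}2}+\Big(\frac kn\Big)^{\frac{1+\alpha}\rho}+\Big(\frac{\log(1/\delta)}n\Big)^{\frac{1+\alpha}{2+\alpha}}\right).\tag{5}$$
*In particular, for*
$$k_n=\lfloor n^{2/(\rho+2)}\rfloor\tag{6}$$
*one has*
$$\mathbb E\{L(g_{n,k_n})\}-L^*=O\big(n^{-(1+\alpha)/(\rho+2)}\big).\tag{7}$$
*If $\rho>\alpha$, then $L(g_{n,k_n})-L^*=O(n^{-(1+\alpha)/(\rho+2)})$ almost surely.*

In (5) the confidence level enters additively, and the same $k$ serves all $\delta$. To our knowledge, (5) and the almost sure rate are new even under the modified Lipschitz condition.

The proof separates an approximation error from an estimation error. Since $D$ need not be continuous, we do not compare $D_{n,k}$ with $D$. We compare the positive and the negative part of $D$ on balls of prescribed mass.

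Let $\mathcal Z=\mathcal X\times[0,1]$. For $\xi=(x,u)$, $\zeta=(z,v)$ and $\zeta'=(z',v')$ in $\mathcal Z$, write $\zeta'\preceq_\xi\zeta$ if $(\|z'-x\|,|v'-u|)$ is lexicographically at most $(\|z-x\|,|v-u|)$. Put
$$R(\xi,\zeta)=\bar\mu\{\zeta':\zeta'\preceq_\xi\zeta\},\qquad B_\xi(s)=\{\zeta:R(\xi,\zeta)\le s\}.$$
The variable $R(\xi,(X,U))$ is the randomized probability integral transform of $\|X-x\|$, so it is uniform on $[0,1]$ and $\bar\mu(B_\xi(s))=s$. The set $B_\xi(s)$ contains $\xi$, and together with $\zeta$ it contains every $\zeta'\preceq_\xi\zeta$. Let $\nu$ and $\nu^-$ be the measures with $\bar\mu$-densities $\max\{D,0\}$ and $\max\{-D,0\}$.

Fix $k\le n/4$ and $k^{-1/2}\le\varepsilon\le1$, and put
$$p=2k/n,\qquad q=p/4,\qquad \Lambda=\varepsilon^{1+\alpha}+pV_p(\varepsilon).$$
Define
$$
\begin{aligned}
\mathcal Z_0&=\Big\{\xi: D(\xi)>\varepsilon,\ \int_{B_\xi(s)}D\,d\bar\mu\ge sD(\xi)/2\text{ for all }s\in[q,p]\Big\},\\
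\mathcal Z_1&=\{\xi:D(\xi)>\varepsilon\}\setminus\mathcal Z_0,\\
H(t)&=\{\xi\in\mathcal Z_1:\nu(B_\xi(q))\le tp\},\\
K&=\{\xi\in\mathcal Z_1\setminus H(2\varepsilon):\nu(B_\xi(s))\le2\nu^-(B_\xi(s))\text{ for some }s\in[q,p]\},\\
\Gamma&=\{\xi:D(\xi)>\varepsilon\}\setminus(H(2\varepsilon)\cup K).
\end{aligned}
$$
These are Borel sets, because $\nu(B_\xi(s))$ and $\nu^-(B_\xi(s))$ are Borel in $\xi$ and continuous in $s$. On $H(2\varepsilon)$ the neighbors give too little support to the correct label, and on $K$ they give too much support to the wrong one. The *approximation error* and the *estimation error* are
$$I_{n,k}=\nu(H(2\varepsilon)\cup K),\qquad J_{n,k}=\nu\{\xi\in\Gamma:D_{n,k}(\xi)\le0\}.$$
Let $I^-_{n,k}$ and $J^-_{n,k}$ be the same quantities for the label $-Y$. Then (1) gives
$$L(g_{n,k})-L^*\le\varepsilon G(\varepsilon)+I_{n,k}+I^-_{n,k}+J_{n,k}+J^-_{n,k}.\tag{8}$$

Partition $\mathbb R^d\setminus\{0\}$ into finitely many Borel cones, in each of which any two vectors form an angle less than $\pi/3$. Throughout, $\gamma$ is the number of these cones plus two. The next two lemmas bound the two errors.

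**Lemma 2** *Suppose that the weak margin condition holds and $\Lambda<\infty$. Put $\theta=n\varepsilon/(8000\gamma)$. Then, with $C$ depending only on $d,\alpha,c^*$,*
$$\mathbb E\{e^{\theta J_{n,k}}\}\le e^{C\theta\Lambda}.$$

**Lemma 3** *Suppose that $\Lambda<\infty$. For all $t\ge\varepsilon$,*
$$\nu(H(t))\le8\gamma tG(8t)+3\gamma\frac t\varepsilon\,pV_p(\varepsilon),\tag{9}$$
*and*
$$\nu(K)\le9\gamma\,pV_p(\varepsilon).\tag{10}$$
*Thus, under the weak margin condition, $I_{n,k}\le C\Lambda$ with $C$ depending only on $d,\alpha,c^*$.*

We now give ways to verify the distribution-free condition (3). Let $\lambda$ denote Lebesgue measure.

**Proposition 4**

*(a) Let $\mathcal X=\mathbb R^d$ with $d>1+\alpha$. Suppose that $D$ satisfies the weak margin condition and the modified Lipschitz condition with respect to some atomless probability measure $\mu_0$. Then (3) holds with $\rho=d$.*

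*(b) Let $\mathcal X=\mathbb R^d$ with $d\ge2$, and let $|D(x)-D(z)|\le C_1\|x-z\|^\beta$ for all $x,z$, where $0<\beta\le1$. Then, with $C$ depending only on $d,\beta,C_1$,*
$$V(\varepsilon)\le C\varepsilon^{1-d/\beta}\,\lambda\{0<|D|\le\varepsilon\}.$$

*(c) If $d=1$, then $V(\varepsilon)$ is at most $\gamma$ times the total variation of $D$.*

*(d) Multiplying $D$ by a Borel function with values in $(0,1]$ does not increase $V(\varepsilon)$.*

For $d>1+\alpha$, part (a) shows that if the assumptions of Döring, Györfi and Walk hold for one feature distribution, then (2) holds for every feature distribution with the same margin exponent.

For (b), let $D$ be Lipschitz continuous with $\lambda\{0<|D|\le t\}=O(t^\alpha)$ as $t\downarrow0$. Then (2) holds for every bounded density. The density may vanish on parts of the decision boundary, and $X$ need not have any moment. For instance, if $d\ge2$ and
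$$D(x)=\frac{1-\|x\|^2}{1+\|x\|^2},$$
then the rate $n^{-2/(d+2)}$ holds for all bounded densities $f$. For continuous $f$, the modified Lipschitz condition would force $\|\nabla D\|^d\le Cf$, which already fails for the Gaussian density.

By (d), the bounds obtained from (3) remain valid if each label is flipped with a probability that depends on $x$ in an arbitrary measurable way, as long as it stays below a constant less than $1/2$. The resulting regression function may be discontinuous almost everywhere. By (c) and (d), on the real line (3) holds with $\rho=1+\alpha$ whenever $\{D>0\}$ and $\{D<0\}$ are finite unions of intervals.

## 3. Necessity of the Sign Variation Condition

No weaker condition on $D$ can replace (3), even if the constant in (7) is allowed to depend on $\mu$.

**Theorem 5** *Let $\alpha>0$ and $\rho\ge1+\alpha$, and let $k_n$ be given by (6). For a Borel function $D:\mathcal X\to[-1,1]$ the following are equivalent.*

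*(i) $D$ satisfies the sign variation condition (3).*

*(ii) The rate (7) holds for every distribution $\mu$ on $\mathcal X$ that satisfies the weak margin condition with exponent $\alpha$.*

When (i) fails, the proof constructs a single discrete distribution that violates (7). The range $\rho\ge1+\alpha$ is the natural one for (3), since $V(\varepsilon)$ does not tend to zero as $\varepsilon\downarrow0$ when $D$ takes both signs.

Theorem 5 also marks the limits of the distribution-free approach. If $\mathcal X=\mathbb R^d$ with $d\ge2$, and $D(x)$ is the hyperbolic tangent of the first coordinate, then $V(\varepsilon)=\infty$ for $\varepsilon<1$. For this function, (7) requires an assumption on $\mu$ beyond the margin condition.

Finally, no classification rule improves on the rate (7) or on the confidence term in (5). Lower bounds of this form are known for Hölder classes (Audibert and Tsybakov 2007; Kerkyacharian et al. 2014). We include the standard argument in order to cover all $\rho\ge1+\alpha$.

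**Proposition 6** *Let $\rho\ge1+\alpha$. Let $\mathcal P$ be the class of distributions of $(X,Y)$ that satisfy, on some $\mathcal X$, the weak margin condition with $c^*=1$ and (3) with $C_0=3$. There is $c>0$ such that, for every $n$, every rule $g_n$ and every $0<t\le1/2$,*
$$\sup_{\mathcal P}\big(\mathbb E\{L(g_n)\}-L^*\big)\ge cn^{-\frac{1+\alpha}{\rho+2}},\qquad
\sup_{\mathcal P}\mathbb P\Big\{L(g_n)-L^*\ge\frac{t^{1+\alpha}}2\Big\}\ge\frac14e^{-4nt^{2+\alpha}}.$$

## 4. Proofs

We begin with three auxiliary lemmas. The first is the cone argument of Stone (1977), in a form close to that of Devroye, Györfi, Krzyżak and Lugosi (1994). We need it for $\nu$ as well as for $\bar\mu$.

**Lemma 7** *(a) Let $\pi$ be a finite measure on $\mathcal Z$, let $A\subset\mathcal Z$ and $s:A\to[0,1]$ be Borel, and write $B_\xi=B_\xi(s(\xi))$. If $\pi(B_\xi)\le a$ for all $\xi\in A$, then for every $\zeta\in\mathcal Z$,*
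$$\pi\{\xi\in A:\zeta\in B_\xi\}\le\gamma a.$$

*(b) For an $\varepsilon$-system, each point of $\mathbb R^d$ lies in at most $\gamma$ of the balls $S_i=S_{x_i,\|x_i-z_i\|}$.*

**Proof.** If $x-z$ and $x'-z$ lie in the same cone and $\|x'-z\|\le\|x-z\|$, then
$$\|x-x'\|^2<\|x-z\|^2+\|x'-z\|^2-\|x-z\|\,\|x'-z\|\le\|x-z\|^2.\tag{11}$$

(a) Let $\zeta=(z,v)$. Split $\mathcal Z$ into $\gamma$ pieces. For each cone, take the points $\xi=(x,u)$ with $x-z$ in that cone, and put $h(\xi)=\|x-z\|$. The two other pieces are $\{z\}\times[0,v]$ and $\{z\}\times(v,1]$, on which we put $h(\xi)=|u-v|$.

If $\xi$ and $\xi'$ lie in the same piece and $h(\xi')\le h(\xi)$, then $\xi'\preceq_\xi\zeta$. This follows from (11) for the cones and is immediate for the other two pieces. Let $A'$ be the part of $\{\xi\in A:\zeta\in B_\xi\}$ in one piece. For $\xi\in A'$, the set $\{\xi'\in A':h(\xi')\le h(\xi)\}$ is contained in $B_\xi$, so its measure is at most $a$. A nonempty $A'$ is the union of a nondecreasing sequence of such sets. Hence $\pi(A')\le a$.

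(b) Fix a point $z$. By (11) and the definition of a system, each cone with apex $z$ contains at most one center $x_i$ with $z\in S_i$. The centers are distinct, so at most one of them equals $z$. ∎

The second lemma is a variant of the generalized Hölder inequality of Finner (1992); compare the tail bounds of Gavinsky, Lovett, Saks and Srinivasan (2015). Here each function reads a region of the sample space rather than a set of coordinates. The proof uses the duality between such inequalities and entropy inequalities, see Carlen and Cordero-Erausquin (2009).

**Lemma 8** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $\omega$ be a finite measure on a set of indices $a$. Let the sets $B_a$ and the uniformly bounded functions $F_a(z_1,\dots,z_n)$ be jointly measurable. Suppose that $\mathbb P\{Z_1\in B_a\}\le1/2$ for all $a$, and that $\omega\{a:z\in B_a\}\le1/5$ for all $z$. Suppose also that $F_a$ does not change when an argument outside $B_a$ is replaced by another point outside $B_a$. Then, with $F_a=F_a(Z_1,\dots,Z_n)$,*
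$$\log\mathbb E\exp\Big(\int F_a\,\omega(da)\Big)\le\int\log\mathbb E\{e^{F_a}\}\,\omega(da).$$

**Proof.** First let $n=1$. Put $F=\int F_a\,\omega(da)$, $f=e^F/\mathbb E\{e^F\}$ and $\psi(y)=y\log y-y+1\ge0$. Then
$$\log\mathbb E\{e^F\}=\mathbb E\{fF\}-\mathbb E\{\psi(f)\}.\tag{12}$$
Fix $a$, and put $b=\mathbb P\{Z_1\in B_a\}$ and $b'=\mathbb E\{f\,\mathbb I_{B_a}\}$. Let $f_a$ equal $f$ on $B_a$ and $(1-b')/(1-b)$ outside $B_a$. Since $F_a$ is constant outside $B_a$, the variational inequality for relative entropy gives
$$\mathbb E\{fF_a\}=\mathbb E\{f_aF_a\}\le\log\mathbb E\{e^{F_a}\}+\mathbb E\{\psi(f_a)\}.\tag{13}$$

We have $\psi(y)\le(y-1)^2$ and $b\le1/2$, so the complement of $B_a$ contributes at most $2(b'-b)^2$ to $\mathbb E\{\psi(f_a)\}$. On the other hand, if $b>0$, then
$$\mathbb E\{\psi(f)\mathbb I_{B_a}\}\ge b\,\psi(b'/b)\ge(b'-b)^2/2.$$
The first step is Jensen's inequality. The second holds because $y\mapsto b\psi(y/b)$ and its derivative vanish at $b$, while its second derivative is $1/y\ge1$ on $(0,1]$. If $b=0$, then $b'=0$. In both cases,
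$$\mathbb E\{\psi(f_a)\}\le5\,\mathbb E\{\psi(f)\mathbb I_{B_a}\}.$$
Hence $\int\mathbb E\{\psi(f_a)\}\,\omega(da)\le\mathbb E\{\psi(f)\}$. Integrating (13) and using (12) proves the case $n=1$.

For $n>1$, apply this case to $Z_n$, conditionally on $Z_1,\dots,Z_{n-1}$. This replaces $F_a$ by $\log\mathbb E\{e^{F_a}\mid Z_1,\dots,Z_{n-1}\}$, which satisfies the same assumptions with $n-1$ arguments. Induction completes the proof. ∎

The third lemma brings in the sign variation. It uses a greedy selection of the kind familiar from covering theorems.

**Lemma 9** *Let $V_p(\varepsilon)<\infty$. Let $A\subset\mathcal Z_1$, $s:A\to[0,p]$ and $w:A\to[\varepsilon,1]$ be Borel, and write $B_\xi=B_\xi(s(\xi))$. Suppose that for each $\xi=(x,u)\in A$, the set $B_\xi$ contains a point $(z,v)$ such that $(x,z)$ is an $\varepsilon$-pair of weight at least $w(\xi)$.*

*(a) If $D\le w$ on $A$, then $\nu(A)\le3\gamma pV_p(\varepsilon)$.*

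*(b) If $\nu(B_\xi)\le Mp\,w(\xi)$ on $A$, then $\nu(A)\le3\gamma MpV_p(\varepsilon)$.*

**Proof.** We first check that $x$ is $p$-unstable whenever $(x,u)\in\mathcal Z_1$. Let $\xi=(x,u)$, where $D(x)>\varepsilon$ and $x$ is not $p$-unstable. For $s\in[q,p]$, let $r\ge0$ be the smallest radius with $\mu(S_{x,r})\ge s$. Then $\mu(S^o_{x,r})\le p$. Therefore the $\mu$-integral of $D-D(x)/2$ is nonnegative over $S_{x,r'}$ for every $r'\le r$, and hence also over $S^o_{x,r}$. Up to a null set,
$$B_\xi(s)=\big(S^o_{x,r}\times[0,1]\big)\cup\big((S_{x,r}\setminus S^o_{x,r})\times I\big)$$
for some interval $I\subset[0,1]$. So the integral over $B_\xi(s)$ is a convex combination of the integrals over $S^o_{x,r}$ and $S_{x,r}$, and it is nonnegative. Thus $\xi\in\mathcal Z_0$.

Now put $A_1=A$. As long as $A_i$ is nonempty, choose $\xi_i\in A_i$ with $w(\xi_i)\ge\frac12\sup_{A_i}w$, and put
$$Q_i=\{\xi\in A_i:\xi\in B_{\xi_i}\text{ or }\xi_i\in B_\xi\},\qquad A_{i+1}=A_i\setminus Q_i.$$
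Let $(x_i,z_i)$ be the $\varepsilon$-pair belonging to $\xi_i$. For $j\ne i$ we have $\xi_j\notin B_{\xi_i}$, while $B_{\xi_i}$ contains a point with first component $z_i$. Hence $\|x_i-z_i\|\le\|x_i-x_j\|$. At every step, the chosen pairs therefore form an $\varepsilon$-system with $p$-unstable centers, and
$$\sum_iw(\xi_i)\le V_p(\varepsilon).$$
Since $w\ge\varepsilon$, the selection stops after finitely many steps, and $A=\bigcup_iQ_i$.

In case (a), Lemma 7(a) for $\bar\mu$ gives $\bar\mu(Q_i)\le(1+\gamma)p$. As $D\le2w(\xi_i)$ on $Q_i$, we get $\nu(Q_i)\le3\gamma p\,w(\xi_i)$.

In case (b), $\nu(B_\xi)\le2Mp\,w(\xi_i)$ on $A_i$. Lemma 7(a) for $\nu$ gives $\nu(Q_i)\le(1+2\gamma)Mp\,w(\xi_i)$.

Summing over $i$ proves both claims. ∎

**Proof of Lemma 2.** We use (9), whose proof below does not depend on this lemma.

Let $T_\xi$ be the $(k+1)$-st smallest of the independent uniform variables $R(\xi,(X_i,U_i))$. Since $np=2k$ and $nq=k/2$, Chernoff's bounds give
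$$\mathbb P\{T_\xi\notin[q,p]\}\le e^{-k/4}+e^{-k/6}.\tag{14}$$
As in Chaudhuri and Dasgupta (2014), we condition on $T_\xi$. Given $T_\xi=s$, the variable $D_{n,k}(\xi)$ is distributed as the average of $k$ independent $\pm1$ variables with mean
$$m_\xi(s)=\frac{\nu(B_\xi(s))-\nu^-(B_\xi(s))}s.$$
If $m_\xi(s)>0$, Hoeffding's inequality yields
$$\mathbb P\{D_{n,k}(\xi)\le0\mid T_\xi=s\}\le e^{-km_\xi(s)^2/2}.\tag{15}$$

Put $t_0=1$ and $t_j=2^{j+1}\varepsilon$ for $1\le j\le j^*$, where $j^*$ is the first positive index with $t_{j^*}\ge2$. We define sets $\Gamma_j\subset\Gamma$ and, for $\xi\in\Gamma_j$, a number $s_j(\xi)\le p$ and an event $A_j(\xi)$.

For $j=0$, let $\Gamma_0=\Gamma$, $s_0(\xi)=p$ and $A_0(\xi)=\{T_\xi\notin[q,p]\}$. For $j\ge1$, let $\Gamma_j$ be the disjoint union of
$$\Gamma_j'=\{\xi\in\mathcal Z_0:t_j/4<D(\xi)\le t_j/2\}\qquad\text{and}\qquad\Gamma_j''=\Gamma\cap H(t_j).$$
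On $\Gamma_j'$, put $s_j(\xi)=p$ and
$$A_j(\xi)=\{q\le T_\xi\le p,\ D_{n,k}(\xi)\le0\}.$$
On $\Gamma_j''$, put $s_j(\xi)=\max\{s\le p:\nu(B_\xi(s))\le t_jp\}$ and
$$A_j(\xi)=\{q\le T_\xi\le s_j(\xi),\ \nu(B_\xi(T_\xi))>t_jp/2,\ D_{n,k}(\xi)\le0\}.$$
These events have four properties.

*They cover all errors.* Let $\xi\in\Gamma$ and $D_{n,k}(\xi)\le0$, and suppose that $A_0(\xi)$ does not occur. If $\xi\in\mathcal Z_0$, then $\xi$ lies in some $\Gamma_j'$ and $A_j(\xi)$ occurs. Otherwise $\xi\in\mathcal Z_1\setminus H(2\varepsilon)$, so $2\varepsilon p<\nu(B_\xi(T_\xi))\le p$. Choose $j\ge1$ with $t_jp/2<\nu(B_\xi(T_\xi))\le t_jp$. Then $\xi\in\Gamma_j''$ and $A_j(\xi)$ occurs. Consequently,
$$J_{n,k}\le\sum_{j=0}^{j^*}\int_{\Gamma_j}\mathbb I_{A_j(\xi)}\,\nu(d\xi).\tag{16}$$

*They are unlikely.* If $\xi\in\Gamma_j'$, then $m_\xi(T_\xi)\ge D(\xi)/2>t_j/8$ on $A_j(\xi)$. If $\xi\in\Gamma_j''$, then $\xi\notin K$, so $m_\xi(T_\xi)\ge\nu(B_\xi(T_\xi))/(2p)>t_j/4$ on $A_j(\xi)$. By (14) and (15), for all $j\ge0$ and $\xi\in\Gamma_j$,
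$$\mathbb P\{A_j(\xi)\}\le2e^{-kt_j^2/128}.\tag{17}$$

*They are local.* If $B_\xi(s_j(\xi))$ contains at most $k$ sample points, then $T_\xi>s_j(\xi)$, which decides whether $A_j(\xi)$ occurs. Otherwise, the labeled sample points in this set determine $T_\xi$ and $D_{n,k}(\xi)$. In both cases, replacing a labeled point outside the set by another one outside it does not affect $A_j(\xi)$.

*Their balls overlap little.* Apply Lemma 7(a) with $\bar\mu$ on $\Gamma_0$ and $\Gamma_j'$, where $D\le t_j$, and with $\nu$ on $\Gamma_j''$. This gives, for all $j\ge0$ and all $\zeta$,
$$\nu\{\xi\in\Gamma_j:\zeta\in B_\xi(s_j(\xi))\}\le2\gamma t_jp.\tag{18}$$

We apply Lemma 8 to $Z_i=(X_i,U_i,Y_i)$, with indices $a=(j,\xi)$, $\xi\in\Gamma_j$, and
$$B_a=B_\xi(s_j(\xi))\times\{-1,1\},\qquad F_a=\frac{kt_j^2}{256}\,\mathbb I_{A_j(\xi)},\qquad\omega(\{j\}\times d\xi)=\frac{256\,\theta}{kt_j^2}\,\nu(d\xi).$$
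Each $B_a$ has probability at most $p\le1/2$. By (18), the indices $a$ for which $B_a$ contains a given point have $\omega$-measure at most
$$\frac{1024\gamma\theta}n\sum_{j=0}^{j^*}\frac1{t_j}\le\frac{1536\gamma\theta}{n\varepsilon}<\frac15.$$
By (16), $\theta J_{n,k}\le\int F_a\,\omega(da)$. By (17), $\log\mathbb E\{e^{F_a}\}\le2e^{-kt_j^2/256}$. Since $k\varepsilon^2\ge1$, we have $kt_j^2\ge4^{j+1}$ for $j\ge1$, and Lemma 8 yields
$$\log\mathbb E\{e^{\theta J_{n,k}}\}\le512\,\theta\Big(e^{-k/256}+\sum_{j=1}^{j^*}e^{-4^{j+1}/256}\,\nu(\Gamma_j)\Big).$$
Here $e^{-k/256}\le Ck^{-(1+\alpha)/2}\le C\varepsilon^{1+\alpha}$. For $j\ge1$, the margin condition and (9) give
$$\nu(\Gamma_j)\le t_jG(t_j)+\nu(H(t_j))\le C2^{j(1+\alpha)}\Lambda.$$
The series $\sum_j2^{j(1+\alpha)}e^{-4^{j+1}/256}$ converges, which proves the lemma. ∎

**Proof of Lemma 3.** Let $H'$ be the set of those $\xi\in H(t)$ for which
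$$\bar\mu\big(B_\xi(q)\cap\{D=0\text{ or }D<-\varepsilon\}\big)>0.$$
Lemma 9(b), with $s\equiv q$, $w\equiv\varepsilon$ and $M=t/\varepsilon$, gives
$$\nu(H')\le3\gamma(t/\varepsilon)\,pV_p(\varepsilon).$$

Let $\xi\in H''=H(t)\setminus H'$. By Markov's inequality,
$$\bar\mu(B_\xi(q)\cap\{D>8t\})\le\frac{tp}{8t}=\frac q2.$$
Since $\xi\notin H'$ and $\varepsilon\le t$, almost all other points of $B_\xi(q)$ belong to $N=\{0<|D|\le8t\}$. Thus $\bar\mu(B_\xi(q)\cap N)\ge q/2$. Fubini's theorem and Lemma 7(a) for $\nu$ imply
$$\frac q2\,\nu(H'')\le\int_N\nu\{\xi\in H'':\zeta\in B_\xi(q)\}\,\bar\mu(d\zeta)\le\gamma tp\,G(8t).$$
As $p=4q$, this proves (9).

For $\xi\in K$, let $s(\xi)$ be the smallest $s\in[q,p]$ with $\nu(B_\xi(s))\le2\nu^-(B_\xi(s))$. It exists and is Borel in $\xi$, by continuity in $s$. Put
$$B_\xi=B_\xi(s(\xi)),\qquad\tau(\xi)=\frac{\nu(B_\xi)}{2p}.$$
Since $\xi\notin H(2\varepsilon)$, we have $\tau(\xi)>\varepsilon$. Furthermore,
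$$\nu^-(B_\xi)\ge\tau(\xi)p\ge\tau(\xi)\bar\mu(B_\xi)>0,$$
so $B_\xi$ contains a point at which $D\le-\tau(\xi)$. This gives an $\varepsilon$-pair of weight at least $w(\xi)=\min\{D(\xi),\tau(\xi)\}$. Apply Lemma 9(a) to $K\cap\{D\le\tau\}$, and Lemma 9(b) with $M=2$ to $K\cap\{D>\tau\}$. The two bounds add up to (10). ∎

**Proof of Theorem 1.** Put $p=2k/n$ and
$$\varepsilon=\max\Big\{k^{-1/2},\ (p/c_0)^{1/\rho},\ \big(\log(1/\delta)/n\big)^{1/(2+\alpha)}\Big\}.$$
If $k>n/4$ or $\varepsilon>1$, then (5) is trivial for $C$ large enough. Otherwise $p\le c_0\varepsilon^\rho$, and the local sign variation condition gives $\Lambda\le(1+c_0C_0)\varepsilon^{1+\alpha}$.

Neither $G$ nor $V_p$ changes when $Y$ is replaced by $-Y$, so Lemmas 2 and 3 also apply to $J^-_{n,k}$ and $I^-_{n,k}$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\frac\theta2\big(L(g_{n,k})-L^*\big)\Big)\le\exp\Big(\frac\theta2\,C\varepsilon^{1+\alpha}\Big).\tag{19}$$
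By Markov's inequality, with probability at least $1-\delta$,
$$L(g_{n,k})-L^*\le C\varepsilon^{1+\alpha}+\frac{16000\gamma\log(1/\delta)}{n\varepsilon}\le(C+16000\gamma)\,\varepsilon^{1+\alpha}.$$
This proves (5). For (4), omit the third entry in the definition of $\varepsilon$ and apply Jensen's inequality to (19). Inserting (6) gives (7). The almost sure bound follows from (5) with $\delta=n^{-2}$ and the Borel–Cantelli lemma, because for $\rho>\alpha$ the third term in (5) is of smaller order. ∎

**Proof of Proposition 4.** Fix an $\varepsilon$-system. When considering one of its pairs $(x,z)$, we write $w$ for its weight and $S=S_{x,\|x-z\|}$, and by symmetry we take $D(x)>0$. If $y$ lies on the segment from $x$ to $z$ and $h\le\|y-z\|$, then $S_{y,h}\subset S$.

(a) Since $\mu_0$ has no atoms, $D$ is continuous. For $\varepsilon\le t\le1$, let $N(t)$ be the number of pairs of weight at least $t$. Such a pair has $D(x)\ge t$ and $D(z)\le0$, so its segment contains a point $y$ with $D(y)=t/2$. Let $h$ be the distance from $y$ to the closed set $\{|D-t/2|\ge t/2\}$, which contains $z$. Then
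$$S^o_{y,h}\subset S\cap\{0<D<t\}.$$
The modified Lipschitz condition, applied to $y$ and a nearest point of that closed set, gives $\mu_0(S^o_{y,h})\ge(t/(2C^*))^d$. By Lemma 7(b) and the margin condition for $\mu_0$,
$$N(t)\le\gamma c^*(2C^*)^d\,t^{\alpha-d}.$$
The total weight is $\varepsilon N(\varepsilon)+\int_\varepsilon^1N(t)\,dt$. Since $d>1+\alpha$, it is at most $C\varepsilon^{1+\alpha-d}$.

(b) By Lemma 7(b), it suffices to show that each pair satisfies
$$\lambda\big(S\cap\{0<|D|\le\varepsilon\}\big)\ge c\,w\,\varepsilon^{d/\beta-1},\tag{20}$$
where $c>0$ depends only on $d,\beta,C_1$. Put $h(t)=(t/(4C_1))^{1/\beta}$.

If $D(z)=0$, then $w=\varepsilon$. Choose $y$ on the segment with $D(y)=\varepsilon/2$. Then $\|y-z\|\ge h(\varepsilon)$, and $\varepsilon/4\le D\le3\varepsilon/4$ on $S_{y,h(\varepsilon)}\subset S$. This gives (20).

If $D(z)<0$, then $w>\varepsilon$. Choose $y_+$ and $y_-$ on the segment with $D(y_\pm)=\pm w/2$. Both are at distance at least $h(w)$ from $z$. Hence the balls $S_{y_\pm,h(w)}$ lie in $S$, and $\pm D\ge w/4$ on them. Let $e$ be orthogonal to $x-z$ with $\|e\|\le h(w)$. The segment from $y_++e$ to $y_-+e$ lies in $S$, and along it $D$ passes from a value above $\varepsilon/4$ to a negative value. So it contains an open interval of length at least $h(\varepsilon)$ on which $0<D<\varepsilon/4$. By Fubini's theorem, the left side of (20) is at least a constant times
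$$w^{(d-1)/\beta}\varepsilon^{1/\beta}\ge w\,\varepsilon^{d/\beta-1},$$
where we used $(d-1)/\beta\ge1$ and $w\ge\varepsilon$.

(c) The weight of $(x_i,z_i)$ is at most $|D(x_i)-D(z_i)|$. Arrange all the points $x_i,z_i$ in increasing order. By Lemma 7(b), each gap between consecutive points lies between $x_i$ and $z_i$ for at most $\gamma$ indices $i$. The triangle inequality gives the claim.

(d) An $\varepsilon$-pair for the product is an $\varepsilon$-pair for $D$ of at least the same weight. ∎

**Proof of Theorem 5.** By Theorem 1, (i) implies (ii). Suppose that (i) fails. Since $V(\varepsilon)/\varepsilon$ is nonincreasing,
$$\limsup_{\varepsilon\downarrow0}\varepsilon^{\rho-1-\alpha}V(\varepsilon)=\infty.\tag{21}$$

*Step 1: isolating the pairs.* Let $F$ be a finite set. Call an $\varepsilon$-system *isolated from $F$* if each ball $S_i=S_{x_i,\|x_i-z_i\|}$ contains no point of $F$ and no $x_j$ or $z_j$ with $j\ne i$. We claim that a system of weight $W$ has an isolated subsystem of weight at least
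$$\frac W{4\gamma+1}-\gamma|F|.\tag{22}$$
Join two indices by an edge if the ball of one contains a point of the other pair. By Lemma 7(b), any $m$ indices span at most $2\gamma m$ edges. So every subgraph has a vertex of degree at most $4\gamma$, and the graph can be colored with $4\gamma+1$ colors. Take the heaviest color class and delete the pairs whose balls meet $F$. There are at most $\gamma|F|$ of these, each of weight at most one. This proves the claim.

*Step 2: construction of $\mu$.* Fix $x_0\in\mathcal X$ and put $\varepsilon_1=n_1=1$. We proceed in stages $\ell=2,3,\dots$. Let $F$ consist of $x_0$ and all points used in earlier stages. For $0<\varepsilon\le1$, put
$$n=\lceil(\ell/\varepsilon)^{\rho+2}\rceil,\qquad k=k_n,\qquad h=k/n.$$
Then $h\le(\varepsilon/\ell)^\rho\le\varepsilon^{1+\alpha}$. As $\varepsilon\downarrow0$ with $\ell$ fixed, $h\sim(\varepsilon/\ell)^\rho$ and $\varepsilon\sqrt k\to\ell$. By (21) and (22), we can choose $\varepsilon=\varepsilon_\ell$ with
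$$\varepsilon\le\varepsilon_{\ell-1}/2,\qquad6\varepsilon^\alpha\le2^{-\ell}/n_{\ell-1},\qquad\ell/2\le\varepsilon\sqrt k\le2\ell,\tag{23}$$
together with an $\varepsilon$-system, isolated from $F$, whose weights $w_i$ satisfy $h\sum_iw_i\ge\varepsilon^{1+\alpha}$. Since $hw_i\le\varepsilon^{1+\alpha}$, we can delete pairs until
$$\varepsilon^{1+\alpha}\le h\sum_iw_i\le2\varepsilon^{1+\alpha}.\tag{24}$$
Let $n_\ell$ be the corresponding $n$; this sequence is increasing. The points of the system are distinct and lie outside $F$. Give them the masses
$$\mu\{x_i\}=\frac{hw_i}{4\ell|D(x_i)|},\qquad\mu\{z_i\}=2h.$$
Because $\varepsilon\le w_i\le|D(x_i)|$, the mass used in stage $\ell$ is at most $3h\sum_iw_i/\varepsilon\le6\varepsilon_\ell^\alpha$. By (23), all stages together use mass less than one. Place the remaining mass at $x_0$.

Stage $\ell$ puts no mass on $\{0<|D|\le\varepsilon_\ell\}$, and the $\varepsilon_\ell$ decrease at least geometrically. Hence
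$$G(t)\le\mathbb I_{\{0<|D(x_0)|\le t\}}+6\sum_{\ell:\,\varepsilon_\ell<t}\varepsilon_\ell^\alpha\le Ct^\alpha,$$
so $\mu$ satisfies the weak margin condition.

*Step 3: the error at sample size $n=n_\ell$.* Fix a pair $(x_i,z_i)$ of stage $\ell$ and $u\in[0,1]$. Let $N$ be the number of sample points at $x_i$. Consider the event that

- $N\le kw_i/(2\ell|D(x_i)|)$, which equals $2\,\mathbb E\{N\}$;
- at least $k$ sample points lie at $z_i$;
- no sample point belongs to a later stage.

By (23), the later stages have total mass at most $2^{-\ell}/n_\ell$. The inequalities of Markov and Chernoff show that the event has probability at least $1/2-e^{-k/4}-2^{-\ell}$, which exceeds $1/4$ for large $\ell$.

On this event $N\le k/4$. By isolation, the $k$ nearest neighbors of $(x_i,u)$ are $N$ points at $x_i$ and $k-N$ points at $z_i$. Let $\Sigma$ be the sum of their labels, multiplied by $\operatorname{sign}D(x_i)$. The rule differs from $\operatorname{sign}D(x_i)$ if $\Sigma<0$. Given all $(X_j,U_j)$, the variable $\Sigma$ is a sum of $k$ independent $\pm1$ variables, and its mean is
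$$N|D(x_i)|-(k-N)|D(z_i)|\le\frac{kw_i}{2\ell}-\frac{3k}4|D(z_i)|.$$

If $D(z_i)\ne0$, then $|D(z_i)|\ge w_i\ge\varepsilon$, so the mean is at most $-k\varepsilon/2$. By Hoeffding's inequality and (23), the conditional probability of $\Sigma<0$ is at least $1-e^{-\ell^2/32}$.

If $D(z_i)=0$, then $w_i=\varepsilon$. By (23) the mean is at most $\sqrt k$, and the variance is at least $3k/4$. By the Berry–Esseen theorem, the conditional probability of $\Sigma<0$ is at least $\Phi(-2/\sqrt3)-O(k^{-1/2})$. Here $\Phi$ is the standard normal distribution function, and the implied constant is absolute.

For large $\ell$, both bounds exceed $1/10$. Therefore (1) and (24) give, for $n=n_\ell$,
$$\mathbb E\{L(g_{n,k_n})\}-L^*\ge\frac1{40}\sum_i|D(x_i)|\,\mu\{x_i\}\ge\frac{\varepsilon_\ell^{1+\alpha}}{160\,\ell}\ge\frac{\ell^\alpha}{160}\,n^{-(1+\alpha)/(\rho+2)}.$$
Since $\alpha>0$, the rate (7) fails for $\mu$. ∎

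**Proof of Proposition 6.** Let $0<t\le1/2$ and $1\le m\le2t^{\alpha-\rho}$, and let $\mathcal X$ consist of distinct points $y_0,\dots,y_m$. For $\sigma\in\{-1,1\}^m$ and $1\le i\le m$, put $\mu\{y_i\}=t^\alpha/m$ and $D(y_i)=\sigma_it$. Place the remaining mass at $y_0$, with $D(y_0)=1$.

The margin condition holds with $c^*=1$. For $\varepsilon\ge t$ there are no $\varepsilon$-pairs, and for $\varepsilon<t$,
$$V(\varepsilon)\le(m+1)t\le3t^{1+\alpha-\rho}\le3\varepsilon^{1+\alpha-\rho}.$$
So all these distributions belong to $\mathcal P$.

Let $P_+$ and $P_-$ be the laws of the sample for two sign vectors that differ only in that $\sigma_i=+1$ or $\sigma_i=-1$. Their Kullback–Leibler divergence is
$$\frac{nt^{1+\alpha}}m\log\frac{1+t}{1-t}\le\frac{4nt^{2+\alpha}}m.$$
Let $A$ be the event that $\lambda\{u:g_n(y_i,u)=-1\}\ge1/2$. The point $y_i$ contributes at least $t^{1+\alpha}/(2m)$ to the excess error on $A$ under $P_+$, and on $A^c$ under $P_-$. The Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6) gives
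$$P_+(A)+P_-(A^c)\ge\tfrac12e^{-4nt^{2+\alpha}/m}.$$
Taking $m=1$ proves the second assertion. For the first, take $t=n^{-1/(\rho+2)}/2$ and $m=\lceil t^{\alpha-\rho}\rceil$, so that $4nt^{2+\alpha}/m\le1$. Summing over $i$ and averaging over $\sigma$ gives an expected excess error of at least $t^{1+\alpha}/(8e)$. ∎
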